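# Sequential Diversification with Arbitrary Position Weights and Continuation Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A diverse ranking helps a user only as far as the user reads it. Wang, Tu, and Gionis model this with a continuation probability for each item, and maximize the expected sum of distances between accepted items. When the probabilities differ, their guarantees tend to zero as the probabilities approach 0 or 1. Their distance-based objectives also fix which pairs of positions matter: either all pairs or consecutive pairs.

We allow arbitrary probabilities and arbitrary nonnegative weights on pairs of positions, assuming that distances form a metric. The model includes both of those objectives, sliding windows, fading memory, and metric maximum quadratic assignment.

For *regular* weights, which are roughly balanced and grow at most polynomially along the ranking, we show that the approximation threshold is $1/3$. For every fixed regularity exponent, ratio $1/3-\varepsilon$ is achievable in polynomial time. For a large enough exponent, ratio $1/3+\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with only two distinct probabilities. For completely unrestricted weights, we give a randomized polynomial-time algorithm whose ratio is an absolute, though very small, constant.

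## 1 Introduction

Search engines and recommender systems diversify their results to avoid showing the same content repeatedly. The classical formulation selects a set of fixed size. A real user reads a list from the top and may leave after any poor item. Building on Coppolillo et al. [9], Wang, Tu, and Gionis [19] capture this behavior by *sequential diversity*, the expected diversity of the items accepted before leaving.

They study two distance-based problems. MaxSSD counts all pairs of accepted items, and MaxOHP, the maximum ordered Hamiltonian path problem, counts consecutive pairs. With equal continuation probabilities they approximate MaxSSD within $1/2$. With probabilities in $[a,b]$, their polynomial-time ratios vanish as $a\to0$ or $b\to1$. They close by calling for richer user models.

The two objectives describe a user who remembers everything and a user who remembers one item. Most users lie in between. They compare items that share a screen, and they gradually forget earlier ones. We ask what can be guaranteed when the pattern of comparisons is part of the input and the probabilities are unrestricted.

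The difficulty is that each position has two roles. Its weights call for an item far from certain other items, while all later positions need it to hold an item that keeps the user reading.

**Our contributions.** We define *maximum weighted sequential diversity* (MaxWSD). All results assume metric distances and allow any continuation probabilities.

- **Ratio $1/3-\varepsilon$ (Theorems 2 and 3).** A deterministic algorithm achieves this ratio in polynomial time for $q$-regular weights, for fixed $q$ and $\varepsilon$. MaxSSD, MaxOHP, sliding windows, and fading memory are all 3-regular. The algorithm takes quasi-polynomial time whenever the top pair of positions carries an inverse-polynomial share of the weight.
- **Matching hardness (Theorem 1).** For every $\varepsilon$ there is a $q$ for which ratio $1/3+\varepsilon$ is NP-hard under randomized reductions. The hard instances satisfy both conditions above and use only two probabilities.
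- **A constant ratio for all weights (Theorem 4).** Unrestricted weights can make positions matter even when they are reached with exponentially small probability. A randomized polynomial-time algorithm still obtains an absolute constant ratio. We prove $5\cdot10^{-7}$ and do not optimize it.

The hardness result uses specially built weights, so it does not exclude better ratios for a particular objective such as MaxSSD. The results are theoretical, and we report no experiments.

## 2 Related Work

Borodin et al. [7] and Abbassi et al. [1] obtain ratio $1/2$ for max-sum diversification of sets, using local search under matroid constraints. Cevallos et al. [8] improve the analysis for distances of negative type. Abboud et al. [2] give a quasi-polynomial approximation scheme for metric dispersion. Our exchange argument follows this local-search tradition.

Kempe and Mahdian [12] study item-dependent continuation probabilities with additive rewards, and Tang and Yuan [18] do so with submodular rewards. From that work we take the idea of discarding rarely reached positions and treating logarithms of probabilities as knapsack costs. Asadpour et al. [5] and Kleinberg et al. [13] let attention depend on position, with submodular rewards. Huang et al. [11] diversify feeds over a sliding window.

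When every probability is 1, MaxWSD is the maximum quadratic assignment problem with the triangle inequality. Arkin et al. [3] approximate it within $1/4$, and Nagarajan and Sviridenko [16] within $(e-1)/(2e)\approx0.316$. These algorithms rearrange items freely, which can destroy the chance of reaching later positions when probabilities differ.

Our hardness proof adapts the random construction that Makarychev et al. [14] use for non-metric quadratic assignment. Our rounding uses the standard method of sampling with alterations [6].

## 3 Preliminaries

Let $U$ be a set of $n\ge2$ items with a metric $d$. Item $u$ has a continuation probability $p_u$. A *ranking* is a bijection $\pi:[n]\to U$. The user examines the items in order, accepts $u$ with probability $p_u$, and leaves at the first rejection. The first $k$ items are therefore all accepted with probability
$$P_k(\pi)=\prod_{t\le k}p_{\pi(t)}.$$
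Ratios of randomized algorithms are in expectation.

### 3.1 Problem Definition

**Definition 1 (Weighted sequential diversity).** Let $w_{ijk}=w_{jik}\ge0$ be given for $1\le i<j\le k\le n$. On accepting the $k$-th item, the user gains $w_{ijk}$ times the distance between the items at positions $i$ and $j$, for each such pair. The expected gain is
$$F(\pi)=\sum_{i<j\le k}w_{ijk}\,P_k(\pi)\,d(\pi(i),\pi(j)).$$

**Problem 1 (MaxWSD).** Given $d$, $p$, and $w$, find a ranking that maximizes $F$. The optimal value is denoted $\mathrm{OPT}$.

Let $W(k)$ be the total of the weights $w_{ijl}$ with $i<j\le l\le k$. For each position, consider the part of this total that comes from pairs containing that position, and let $r(k)$ be the largest such part.

**Definition 2 (Regularity and spread).** The weights are *$q$-regular* if
$$k\,r(k)\le(2k/m)^q\,W(m)\qquad\text{for all }2\le m\le k\le n.$$
Their *spread* is $W(n)/W(2)$.

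**Example 1.** For a nonincreasing function $g\ge0$, set $w_{ijj}=g(j-i)$ and set all other weights to zero. The choice $g\equiv1$ gives MaxSSD, an indicator gives a sliding window, and a decaying $g$ gives fading memory. With $\bar g=g(1)+\dots+g(k-1)$, we have $r(k)\le2\bar g$ and $W(m)\ge\binom m2\bar g/(k-1)$.

MaxOHP has $w_{i,i+1,k}=1$ for all $k>i$, so $r(k)\le2k$ and $W(m)=\binom m2$.

In both cases $k\,r(k)\le8(k/m)^2W(m)$, so the weights are 3-regular.

### 3.2 Reformulation and Complexity

Items of probability zero can be placed last. We delete them, together with as many final positions. This preserves regularity and does not increase the spread.

The *cost* of an item is $c_u=-\ln p_u$. Rounding costs down by at most $\zeta/n$ changes every value by a factor of at most $e^\zeta$. Polynomial precision therefore suffices, and we ignore numerical errors.

The *depth* $D_k(\pi)$ is the total cost of the first $k$ items, leaving out the two most costly. It is nondecreasing in $k$, and
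$$P_k(\pi)\le p_{\pi(i)}\,p_{\pi(j)}\,e^{-D_k(\pi)}\qquad(i<j\le k).\tag{1}$$
Let $F_L(\pi)$ be the sum of the terms of $F(\pi)$ with $D_k(\pi)\le L$, and let $\mathrm{OPT}_L=\max_\pi F_L(\pi)$. If $\prod_up_u\ge e^{-L}$, then $\mathrm{OPT}_L=\mathrm{OPT}$.

**Theorem 1.** *For every $\varepsilon>0$ there are constants $q$ and $L$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates MaxWSD within $1/3+\varepsilon$. This holds even when*

- *the weights are $q$-regular and have spread at most $n^3$;*
- *the probabilities take two values and $\prod_up_u\ge e^{-L}$;*
- *distances between distinct items lie in $\{1,2,3\}$.*

*Quasi-polynomial time does not suffice either, unless NP has randomized quasi-polynomial-time algorithms.*

The proof is in Appendix A.

## 4 Bounded Depth

We first compete with $\mathrm{OPT}_L$, making no assumption on the weights. The plan is to guess how fast the best ranking loses the user, and then to run local search with a penalty for losing the user faster.

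### 4.1 The Penalized Local-search Algorithm

Fix an integer $L\ge1$ and a number $\delta\le1/8$ whose reciprocal is a positive integer. Set
$$T=(L+1)/\delta,\qquad m=21T^3/\delta,\qquad\eta=\delta/(2m^2).$$
An item is *heavy* if $c_u>\eta$, and *light* otherwise.

A *guess* consists of positions $k_1\le\dots\le k_T=K$ and an assignment of at most $L/\eta+2$ heavy items to positions in $[K]$. A ranking is *admissible* if it follows this assignment and has no other heavy item in $[K]$.

For $k\le K$, let $t(k)$ be the least $t$ with $k\le k_t$. Let $H_k$ be the product of the probabilities of the guessed items in $[k]$. Define
$$G(\pi)=\sum_{i<j\le k\le K}w_{ijk}\,H_k\,e^{-\delta t(k)}\,d(\pi(i),\pi(j)).$$
The coefficients of the distances in $G$ do not depend on $\pi$.

Let $S_t(\pi)$ be the total cost of the light items in positions $[k_t]$. Put
$$y_t(\pi)=\frac{S_t(\pi)}{\delta}-t,\qquad V(\pi)=\sum_{t=1}^T\psi(y_t(\pi)),\qquad\psi(y)=\begin{cases}0&y\le0,\\y^2&0\le y\le1,\\2y-1&y\ge1.\end{cases}$$
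The derivative $\psi'$ is 2-Lipschitz with values in $[0,2]$, and $2y-1\le\psi(y)\le y\,\psi'(y)$ for all $y$.

**Algorithm 1 (Penalized local search).**

1. For each guess that has an admissible ranking, start from any such ranking.
2. While some admissible ranking differs from the current one in at most $2m$ positions and has a value of $Ge^{-V}$ more than $1+\delta/n$ times the current value, move to it.
3. Among the final rankings of all guesses, return one with the largest $F$.

### 4.2 Approximation Ratio Analysis

**Lemma 1.** *Suppose that Step 2 stops at $\pi$. Let $\pi^*$ be admissible, with $y_t(\pi^*)\le0$ for all $t$. Then*
$$(1-2/m)\,G(\pi^*)\le\bigl(3+4\delta-V(\pi)/2\bigr)\,G(\pi).$$

*Proof.* Write $G$, $V$, and $y_t$ for the values at $\pi$.

*The moves.* Rearrange $\pi^*$ after position $K$ so that each item outside $\pi([K])\cup\pi^*([K])$ has the same position in both rankings. This changes neither $G(\pi^*)$ nor $y_t(\pi^*)$. The items whose positions still differ are light. Their total cost divided by $\delta$ is at most
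$$2T+y_T\le3T+V=:\Sigma.$$

Consider the nontrivial cycles of the permutation $\pi^{-1}\pi^*$ of the positions. A cycle of length at most $2m$ forms one *piece*. Cut each longer cycle into consecutive pieces of lengths between $m$ and $2m$, and rotate the cutting pattern uniformly at random.

For a piece $B=(s_1,\dots,s_h)$, obtain $\pi^B$ from $\pi$ by placing $\pi(s_{l+1})$ at $s_l$ for $l<h$, and $\pi(s_1)$ at $s_h$. This ranking is admissible. It agrees with $\pi^*$ on $B$, except at the last position of a piece of a cut cycle. Call such a position *spoiled*. Each position is spoiled with probability at most $1/m$. The same bound holds for being first in a piece of a cut cycle.

*The gain.* Fix $i<j$, and let $d_0=d(\pi(i),\pi(j))$ and $d^*=d(\pi^*(i),\pi^*(j))$. Sum, over all pieces $B$, the change in this pair's distance from $\pi$ to $\pi^B$. The sum is always at least $-2d_0$.

Suppose that neither position is spoiled. If at most one piece meets $\{i,j\}$, the sum equals $d^*-d_0$. Otherwise the triangle inequality shows that it equals
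$$d(\pi^*(i),\pi(j))+d(\pi(i),\pi^*(j))-2d_0\ge d^*-3d_0.$$
Hence
$$\mathbb E\sum_B\bigl(G(\pi^B)-G\bigr)\ge(1-2/m)\,G(\pi^*)-3G.\tag{2}$$

*The penalty.* Let $a_B$ be the total cost of the items in piece $B$, divided by $\delta$. Then $a_B\le1/m$ and $\sum_Ba_B^2\le\Sigma/m$. Put $\Delta_{Bt}=y_t(\pi^B)-y_t$, so that $|\Delta_{Bt}|\le a_B$.

Performing all moves at once gives $\pi^*$, except that each spoiled position receives the first item of its piece. These items have expected total cost at most $\delta\Sigma/m$. Since $y_t(\pi^*)\le0$,
$$\mathbb E\sum_B\Delta_{Bt}\le-y_t+\Sigma/m.$$
Let $b_B=V(\pi^B)-V$. The properties of $\psi$ give
$$|b_B|\le2Ta_B\le1,\qquad b_B\le\sum_t\psi'(y_t)\Delta_{Bt}+Ta_B^2.$$
Therefore
$$\mathbb E\sum_B(b_B+b_B^2)\le-V+\frac{(3T+4T^2)\Sigma}{m}\le-V+\frac{\delta\Sigma}{3T}\le\delta-\frac V2.\tag{3}$$

*Local optimality.* The stopping rule gives
$$G(\pi^B)\le(1+\delta/n)\,e^{b_B}\,G\le(1+b_B+b_B^2+3\delta/n)\,G.$$
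There are at most $n$ pieces. By (3), the left side of (2) is at most $(4\delta-V/2)G$. ∎

The lemma bounds the value from below and the penalty from above at the same time.

**Theorem 2.** *For all weights and probabilities, every integer $L\ge1$, and every $\varepsilon\in(0,1/3)$, Algorithm 1 with $\delta=1/\lceil3/\varepsilon\rceil$ returns a ranking of value at least $(1/3-\varepsilon)\,\mathrm{OPT}_L$. Its running time is $n^{\mathrm{poly}(L/\varepsilon)}$ times a polynomial in the input length.*

*Proof.* Assume $\mathrm{OPT}_L>0$, and let $\pi^*$ attain it. Let $K$ be the last position with $D_K(\pi^*)\le L$. The first $K$ items include at most $L/\eta+2$ heavy items, and the light ones cost at most $L+2\eta\le T\delta$ in total.

Consider the guess that lists these heavy items at their positions and takes $k_t$ to be the last position in $[K]$ at which the accumulated light cost is at most $t\delta$. Then $k_T=K$ and $y_t(\pi^*)\le0$. The accumulated light cost at position $k$ is at least $(t(k)-1)\delta$, so $G(\pi^*)\ge e^{-\delta}\,\mathrm{OPT}_L>0$.

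Let $\pi$ be the final ranking for this guess. Lemma 1 forces $V(\pi)<6+8\delta\le7$, and so $y_t(\pi)\le4$ for all $t$. Thus $P_k(\pi)\ge e^{-4\delta}H_ke^{-\delta t(k)}$ for $k\le K$. Applying Lemma 1 again,
$$F(\pi)\ge e^{-4\delta}G(\pi)\ge e^{-5\delta}\,\frac{1-\delta}{3+4\delta}\,\mathrm{OPT}_L\ge\Bigl(\frac13-3\delta\Bigr)\mathrm{OPT}_L.$$

There are $n^{O(T+L/\eta)}$ guesses, and each iteration examines $n^{O(m)}$ rankings. Every admissible ranking has $V\le Tn$. The logarithms of the positive values of $Ge^{-V}$ therefore lie in an interval whose length is polynomial in $T$ and the input length. This bounds the number of iterations. ∎

## 5 Regular Weights and Bounded Spread

Under either condition of Definition 2, little of the optimum lies at large depth.

**Lemma 2.** *Let $L\ge1$ be an integer.*

*(a) If the spread is $\sigma$, then $\mathrm{OPT}-\mathrm{OPT}_L\le\sigma e^{-L}\,\mathrm{OPT}$.*

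*(b) If the weights are $q$-regular, then $\mathrm{OPT}-\mathrm{OPT}_L\le\sum_{s=L+1}^{\infty}4e^{1-s}(4s+8)^q\,\mathrm{OPT}$.*

*Proof.* Let $\pi$ be optimal, and put $\tilde d(u,v)=p_up_v\,d(u,v)$. Placing $u$ and $v$ first shows that
$$W(2)\,\tilde d(u,v)\le\mathrm{OPT}.\tag{4}$$
Part (a) follows from (1) and (4).

For (b), fix an integer $s>L$, and let $k$ be the last position with $D_k(\pi)\le s$. By (1), the terms of depth in $(s-1,s]$ contribute at most $e^{1-s}\Theta$, where
$$\Theta=\sum_{i<j\le l\le k}w_{ijl}\,\tilde d(\pi(i),\pi(j)).$$
It suffices to prove $\Theta\le4(4s+8)^q\,\mathrm{OPT}$. If $k\le2s+4$, this follows from (4), because $W(k)\le k\,r(k)\le k^qW(2)$.

Suppose $k>2s+4$. Let $S=\pi([k])$, and let $\mu$ be the average of $\tilde d$ over pairs of distinct items of $S$. Since $1-p_u\le\min(1,c_u)$,
$$\sum_{u\in S}(1-p_u)\le s+2<k/2.$$
The triangle inequality gives $p_z\,\tilde d(u,v)\le\tilde d(u,z)+\tilde d(v,z)$. Summing over $z\in S$, and then over the terms of $\Theta$, yields
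$$\Theta\le\frac{2\,r(k)}{k}\sum_{u,z\in S}\tilde d(u,z)\le2k\,r(k)\,\mu.$$

Let $m=\lceil k/(2s+4)\rceil\ge2$, and rank $S$ first, in uniformly random order. Condition on the items at two of the first $m$ positions. The expected sum of $1-p_u$ over the other $m-2$ of these positions is at most $(m-2)(s+2)/(k-2)\le1/2$. The expected product of their probabilities is thus at least $1/2$, and so $\mathrm{OPT}\ge W(m)\mu/2$. Regularity now gives
$$\Theta\le2(2k/m)^q\,W(m)\,\mu\le4(4s+8)^q\,\mathrm{OPT}.\qquad∎$$

**Theorem 3.** *Fix $\varepsilon>0$. For arbitrary continuation probabilities, MaxWSD has a deterministic $(1/3-\varepsilon)$-approximation that runs*

- *in polynomial time on $q$-regular weights, for every fixed $q$;*
- *in quasi-polynomial time on weights of spread $n^{O(1)}$.*

*Proof.* By Lemma 2, we have $\mathrm{OPT}_L\ge(1-\varepsilon)\mathrm{OPT}$ for a constant $L=L(q,\varepsilon)$ in the first case, and for $L=\lceil\ln(\sigma/\varepsilon)\rceil$ in the second. Apply Theorem 2 with $\varepsilon/2$. ∎

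Under the complexity assumptions of Theorem 1, the constant $1/3$ cannot be raised in either statement.

## 6 Arbitrary Weights

If the weights grow exponentially, every depth can matter, and there are too many guesses. We instead compare each ranking with the one sorted by probability. A good ranking may fall far behind the sorted one on some intervals of positions, in order to collect value after them. A linear program will select these intervals.

### 6.1 Excess and Load

Name the items $1,\dots,n$ so that $c_1\le\dots\le c_n$, and let $Q_k=p_1\cdots p_k$. A *placement* $(i,u)$ puts item $u$ at position $i$. It *promotes* $u$ at cut $k$ if $i\le k<u$, and it *demotes* $u$ at cut $k$ if $u\le k<i$. In both cases it *crosses* $k$.

A ranking promotes and demotes equally many items at each cut. Hence $P_k(\pi)=Q_ke^{-X_k(\pi)}$, where the *excess* is
$$X_k(\pi)=\sum_{i:\ (i,\pi(i))\text{ crosses }k}|c_{\pi(i)}-c_k|.$$

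For $0\le N\le\min(k,n-k)$, let $h_k(N)=\sum_{u=k-N+1}^{k+N}|c_u-c_k|$. For larger $N$, let $h_k(N)=\infty$. Let $N_k\ge1$ be the least $N$ with $h_k(N)>1$. Roughly, $N_k$ is the number of items that can be shifted across cut $k$ at constant cost. Define
$$J_k=\{u:k-N_k<u\le k+N_k\},\qquad\xi_k(u)=\max(c_u-c_k,0),$$
and define the *load* $\ell_k(u)=\min\bigl(1,\ |c_u-c_k|+1/N_k\bigr)$.

**Lemma 3.** *Let $S\subseteq[n]\setminus[k]$ and $O\subseteq[k]$ have equal size, and let $g=\sum_{u\in S}c_u-\sum_{u\in O}c_u$. Then each of $S$ and $O$ has total load at most $1+2g$ at cut $k$.*

*Proof.* Let $N=|S|$. We have $g=\sum_{u\in S\cup O}|c_u-c_k|\ge h_k(N)$. The increments of $h_k$ are nondecreasing, so $N\ge N_k$ implies $h_k(N)\ge N/N_k$. In all cases, then, $N/N_k\le1+g$. Each total load is at most $g+N/N_k$. ∎

Let $M$ be a set of placements with distinct positions and distinct items. Its *sorted completion* fills the free positions with the free items in increasing order.

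**Lemma 4.** *Suppose that $M$ contains two placements $(i,u)$ and $(j,v)$ with $i,j\le k$ and $v<k$. Let $M'$ consist of the other placements of $M$ that cross $k$ or have their item in $J_k$. Assume that $|M'|<N_k/3$ and that the crossing placements of $M'$ contribute at most $1/3$ to the excess at $k$. Then the sorted completion has $X_k\le\xi_k(u)+4/3$.*

*Proof.* Let $b$ be the number of promotions minus the number of demotions that $M$ makes at $k$. If $b\ge0$, the completion demotes the $b$ largest free items of $[k]$. If $b<0$, it promotes the $|b|$ smallest free items above $k$. It adds no other crossing placement.

Suppose $M'$ is empty. If $u\le k$, then $X_k=0$. If $u>k$, then $b=1$ and item $k$ is free, so $X_k=\xi_k(u)$.

Otherwise put $N=|M'|+2\le3|M'|<N_k$, so that $h_k(N)\le1$. At most $N$ placements of $M$ cross $k$ or have their item in $J_k$. If $b\ge0$, at least $b$ of them have their item above $k$, so at least $b$ of the items $k-N+1,\dots,k$ are free. The demotions added by the completion then contribute at most $h_k(N)$. The case $b<0$ is symmetric. Finally, $M$ itself contributes at most $\xi_k(u)+1/3$. ∎

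### 6.2 The Interval Relaxation

Give position $j$ the *reference item* $\bar j=\max(j-1,1)$. The shift ensures that $\bar j<k$ whenever $j\le k$ and $k\ge2$, as Lemma 4 requires. For $i\le k$, define
$$\rho_k(i,u)=Q_k\,e^{-\xi_k(u)}\sum_{j\le k,\ j\ne i}w_{ijk}\,d(u,\bar j),\qquad F_0=\sum_{i<j\le k}w_{ijk}\,Q_k\,d(\bar i,\bar j).$$

An interval $I$ of positions *straddles* $k$ if it contains both $k$ and $k+1$. A *triple* $(I,i,u)$, with $i\in I$, uses the following resources:

- one unit of position $i$ and one unit of item $u$;
- $\ell_k(u)$ units of each cut $k$ that $(i,u)$ crosses and $I$ does not straddle.

The linear program has nonnegative variables $z_I$ and $x_{Iiu}$. It maximizes
$$\sum_{I,i,u}x_{Iiu}\sum_{k\ge\max I}\rho_k(i,u)$$
subject to these constraints, in which usage is weighted by $x$:

1. $\sum_{I\ni i}z_I\le1$ for each position $i$.
2. The triples of each interval $I$ use at most $z_I$ units of each resource.
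3. All triples together use at most one unit of each resource.

The program has polynomial size. Let $\mathrm{LP}$ be its value.

**Lemma 5.** $\mathrm{OPT}\le F_0+8\,\mathrm{LP}$.

*Proof.* Let $\pi$ be optimal. Let $X'_k$ be its excess at $k$ without the term of the largest promoted item, if there is one. Then $X_k(\pi)\ge X'_k+\xi_k(\pi(i))$ for all $i\le k$. The inequality
$$d(\pi(i),\pi(j))\le d(\pi(i),\bar j)+d(\bar j,\bar i)+d(\bar i,\pi(j))$$
gives
$$\mathrm{OPT}\le F_0+\sum_ke^{-X'_k}\sum_{i\le k}\rho_k(i,\pi(i)).\tag{5}$$

Fix $\tau\ge0$ and let $\mathcal K=\{k:X'_k\le\tau\}$, which contains $n$. Split the positions into the intervals that end at the elements of $\mathcal K$. For these intervals set $z_I=1$ and $x_{I,i,\pi(i)}=1/(4+4\tau)$. Set all other variables to zero.

Only the constraints for cuts need checking. Given $k$, let $k^-\le k\le k^+$ be the nearest elements of $\mathcal K\cup\{0\}$. A selected triple that uses cut $k$ has its position at most $k^-$ or above $k^+$.

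The items of the first kind exceed $k$ and are promoted at $k^-$. If there are any, they include the largest item promoted at $k^-$. Remove that item, and pair the rest with equally many items demoted at $k^-$. The two sets differ in cost by at most $X'_{k^-}\le\tau$. By Lemma 3, the items of the first kind have total load at most $2+2\tau$ at $k$.

The items of the second kind are at most $k$ and are demoted at $k^+$. Remove one, and pair the rest with items promoted at $k^+$ other than the largest. The same bound follows. The solution is therefore feasible, and
$$\sum_{k:\,X'_k\le\tau}\ \sum_{i\le k}\rho_k(i,\pi(i))\le(4+4\tau)\,\mathrm{LP}.$$
Multiply by $e^{-\tau}$, integrate over $\tau\ge0$, and apply (5). ∎

### 6.3 The Interval-sampling Algorithm

**Algorithm 2 (Interval sampling).** All random choices are independent.

1. Solve the linear program, and open each interval $I$ with probability $z_I/4$.
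2. In each open interval, sample each triple $(I,i,u)$ with probability $x_{Iiu}/(65z_I)$.
3. Sample each reference placement $(j,\bar j)$ with probability $1/48$.
4. Keep the samples that share neither a position nor an item with another sample. Return the sorted completion of their placements.

**Theorem 4.** *For all weights and probabilities, Algorithm 2 runs in polynomial time and returns a ranking of expected value at least $5\cdot10^{-7}\,\mathrm{OPT}$.*

*Proof.* Fix $k$ and distinct $i,j\le k$. Choose a candidate for position $i$: either a triple $(I,i,u)$ with $\max I\le k$ and $x_{Iiu}>0$, or the reference placement, with $u=\bar i$. Assume $u\ne\bar j$, since otherwise $d(u,\bar j)=0$.

Condition on sampling both this candidate and $(j,\bar j)$. By constraints 2 and 3, the other sampled triples use at most $1/65+1/260=1/52$ units of each resource in expectation. Consider three bad events.

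- *An open interval straddles $k$.* The candidate's interval does not, so constraint 1 bounds the probability by $1/4$.
- *Another sample uses position $i$, position $j$, item $u$, or item $\bar j$.* At most three other reference placements can do so. The probability is at most $4/52+3/48$.
- *$\Gamma\ge1/3$.* Here $\Gamma$ is the use of cut $k$ by the other sampled triples, plus $1/N_k$ for each other sample with its item in $J_k$. The set $J_k$ has at most $2N_k$ items, which appear in at most $3N_k$ reference placements. So $\mathbb E\,\Gamma\le3/52+3/48$, and Markov's inequality bounds the probability by $9/52+9/48$.

These bounds sum to $3/4$. Suppose that no bad event occurs. Then both placements are kept. Every other sampled triple that crosses $k$ uses that cut, and its load is below 1, so it equals $|c_v-c_k|+1/N_k$ for its item $v$. The only reference placement that can cross $k$ is $(k+1,k)$, whose item lies in $J_k$ and adds no excess. Lemma 4 therefore applies, and the output $\pi$ satisfies
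$$P_k(\pi)\,d(\pi(i),\pi(j))\ge e^{-4/3}\,Q_k\,e^{-\xi_k(u)}\,d(u,\bar j).$$

Each successful event specifies the only sample at position $i$ and the only sample at position $j$. The events for different candidates are thus disjoint. This remains true when we add the events with $i$ and $j$ exchanged, counting the event with two references once. Summing over these events and over $i<j\le k$,
$$\mathbb E\,F(\pi)\ge\frac{e^{-4/3}}{4\cdot260\cdot48}\,(\mathrm{LP}+F_0).$$
Lemma 5 gives $\mathrm{LP}+F_0\ge\mathrm{OPT}/8$. The resulting ratio exceeds $6\cdot10^{-7}$. ∎

## 7 Conclusion

With metric distances, sequential diversity has a constant-factor approximation for every pattern of pairwise comparisons and all continuation probabilities. Under standard complexity assumptions, the threshold is $1/3$ for regular weights in polynomial time, and for weights of polynomial spread in quasi-polynomial time.

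We do not know the threshold for unrestricted weights, where our bounds are far apart. We also do not know whether ratio $1/3-\varepsilon$ is achievable in polynomial time for all weights of polynomial spread. Finally, Algorithm 1 has a very large exponent, and a practical version would be useful.

## References

[1] Z. Abbassi, V. Mirrokni, and M. Thakur. Diversity maximization under matroid constraints. *KDD*, 2013.

[2] A. Abboud, V. Cohen-Addad, E. Lee, and P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. arXiv:2203.01857, 2022.

[3] E. Arkin, R. Hassin, and M. Sviridenko. Approximating the maximum quadratic assignment problem. *Information Processing Letters* 77(1):13–16, 2001.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3), 1998.

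[5] A. Asadpour, R. Niazadeh, A. Saberi, and A. Shameli. Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458, 2020.

[6] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8, 2012.

[7] A. Borodin, H. C. Lee, and Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. *PODS*, 2012.

[8] A. Cevallos, F. Eisenbrand, and R. Zenklusen. Local search for max-sum diversification. *SODA*, 2017.

[9] E. Coppolillo, G. Manco, and A. Gionis. Relevance meets diversity: A user-centric framework for knowledge exploration through recommendations. *KDD*, 2024.

[10] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4), 1998.

[11] Y. Huang, W. Wang, L. Zhang, and R. Xu. Sliding spectrum decomposition for diversified recommendation. *KDD*, 2021.

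[12] D. Kempe and M. Mahdian. A cascade model for externalities in sponsored search. *WINE*, 2008.

[13] J. Kleinberg, E. Ryu, and É. Tardos. Calibrated recommendations for users with decaying attention. arXiv:2302.03239, 2023.

[14] K. Makarychev, R. Manokaran, and M. Sviridenko. Maximum quadratic assignment problem: Reduction from maximum label cover and LP-based approximation algorithm. arXiv:1403.7721, 2014.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[16] V. Nagarajan and M. Sviridenko. On the maximum quadratic assignment problem. *Mathematics of Operations Research* 34(4):859–868, 2009.

[17] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27(3), 1998.

[18] S. Tang and J. Yuan. Cascade submodular maximization: Question selection and sequencing in online personality quiz. arXiv:1901.07708, 2019.

[19] H. Wang, S. Tu, and A. Gionis. Sequential diversification with provable guarantees. arXiv:2412.10944, 2024.

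## A Omitted Proof from Section 3

We use the hardness of Label Cover in the following form [4, 10, 17]. An instance is a biregular bipartite graph $(X,Y,E_0)$ with a set of allowed label pairs in $[R]^2$ on each edge. For every $\gamma>0$, with $R$ and the degrees bounded in terms of $\gamma$, it is NP-hard to distinguish two cases: some labeling satisfies all edges, or every labeling satisfies at most a $\gamma$ fraction.

*Proof of Theorem 1.* Choose $\gamma\le\varepsilon/10$ with $1/\gamma$ an integer. Duplicate every vertex of $X$ the same constant number of times, so that $R|Y|\le\gamma|X|$. This preserves biregularity and the optimal fraction. We assume that the instance is large.

*Construction.* Let $N=|E_0|/\gamma$, $A=X\times[N]$, and $B=Y\times[N]$. Let $\mathcal E\subseteq A\times B$ contain all pairs that lie over an edge of $E_0$, with the constraint of that edge. Following [14], form $E$ by keeping each pair of $\mathcal E$ independently with probability $\gamma$.

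The *left items* are $A\times[R]$ and have probability 1. The *right items* are $B\times[R]$ and have probability $p=1-1/(\gamma|B|)$. The total cost is at most $L=2R/\gamma$.

Distinct items on the same side are at distance 2. Items $(a,x)$ and $(b,y)$ on opposite sides are at distance 3 if $ab\in E$ and $(x,y)$ is allowed on $ab$, and at distance 1 otherwise. This is a metric, because $2\le1+1$ and $3\le2+1$.

Identify $A$ with the first $|A|$ positions, and $B$ with the $|B|$ positions that follow position $R|A|$. For $ab\in E$, set $w_{abb}=p^{-(b-R|A|)}$. Then add a background weight $\beta=\gamma^2|\mathcal E|/n^2$ to every $w_{ijj}$. All other weights are zero.

The background contributes at most $\frac32\gamma^2|\mathcal E|$ to any ranking. The remaining value is
$$\sum_{ab\in E}p^{z_b}\,d(\pi(a),\pi(b)),\tag{6}$$
where $z_b$ is the number of left items placed after position $b$.

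*Regularity.* We have $W(m)\ge\beta m^2/4$. For $k\le R|A|$, we have $r(k)\le\beta k$. For $k>R|A|\ge n/2$, we have $r(k)\le\beta k+e^L|\mathcal E|/|B|$. Since $n/|B|$ is bounded by a constant, there is a constant $C\ge1$ with $r(k)\le C\beta k$ for all $k$. The weights are therefore $(2+\log_2C)$-regular, and their spread is at most $Cn^2\le n^3$.

*Completeness.* Given a labeling that satisfies all edges, place at each position of $A\cup B$ its own item with the assigned label. Fill the other positions so that all left items come first. Then (6) equals $3|E|$.

*Soundness.* Fix a ranking $\pi$ before drawing $E$. Call $ab\in\mathcal E$ *exceptional* if $\pi(a)$ is a right item, or if $\pi(b)$ is a left item and $z_b<\gamma|B|$. There are only $R|B|\le\gamma|A|$ right items, and at most $\gamma|B|$ positions meet the second condition. By biregularity, at most $2\gamma|\mathcal E|$ pairs are exceptional.

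If a pair is not exceptional and $\pi(b)$ is a left item, its term in (6) is at most $2p^{\gamma|B|}\le2/e<1$. Hence (6) is at most $|E|+2Z$, where $Z$ counts the pairs of $E$ that are exceptional or whose items are at distance 3.

Consider a nonexceptional pair with $\pi(a)=(a',x)$ on the left and $\pi(b)=(b',y)$ on the right. If $(a',b')\ne(a,b)$, it is counted only when two distinct pairs both belong to $E$. This has probability at most $\gamma^2$.

If $(a',b')=(a,b)$, it is counted only when $ab\in E$ and $(x,y)$ is allowed. At most $\gamma|\mathcal E|$ such pairs have allowed labels. Otherwise, labeling each vertex of $X\cup Y$ from a random one of its $N$ copies would satisfy more than a $\gamma$ fraction of $E_0$ in expectation. Altogether, $\mathbb E\,Z\le4\gamma^2|\mathcal E|$.

Changing whether one pair belongs to $E$ changes $Z$ by at most $1+R^2$. McDiarmid's inequality [15] gives
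$$\Pr\bigl[Z>5\gamma^2|\mathcal E|\bigr]\le\exp\left(-\frac{2\gamma^4|\mathcal E|}{(1+R^2)^2}\right).$$
We have $|\mathcal E|=|E_0|N^2$ and $n\le2R|E_0|N$, so $\ln n!=o(|\mathcal E|)$. With probability $1-o(1)$, the bound on $Z$ holds for all rankings at once, and also $|E|\ge\gamma|\mathcal E|/2$. In that case
$$\mathrm{OPT}\le|E|+\bigl(10+\tfrac32\bigr)\gamma^2|\mathcal E|\le(1+23\gamma)|E|.$$

In the satisfiable case, the best of a constant number of runs of a $(1/3+\varepsilon)$-approximation has value at least $(1/3+0.9\varepsilon)\,\mathrm{OPT}\ge(1+27\gamma)|E|$ with probability at least $0.9$. Such an algorithm would distinguish the two cases with bounded error. The reduction takes polynomial time, so both claims follow. ∎
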